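# CUTS: A Minimax-Optimal Model Equality Test for Black-Box LLM APIs

Claude

*Autonomous unpublished manuscript*

## Abstract

To check whether an API serves the advertised large language model (LLM), an auditor can often only compare its text with that of a trusted reference. The recent SCORE test does this with exact type I error control. However, it misses some substitutions at every sample size, and its power bound has no matching lower bound. We introduce **C**ollisions **U**nder **T**rusted-reference **S**plits (CUTS), an exactly valid rank test that is consistent against every alternative on the transcript SCORE already collects. We also determine the minimax cost of such audits. Suppose each probe yields $k$ target scores and $m\ge k$ reference scores, and the two score laws are at average distance $\varepsilon$ when compared on $d$ intervals. For $k\ge2$, the number of probes necessary and sufficient for error probability $\delta$ is

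$$\Theta\!\left(\Big[\frac1\varepsilon+\frac{d}{k^2\varepsilon^4}+\frac{d^4}{k^2m^3\varepsilon^6}\Big]\log\frac1\delta\right).$$

For $k=1$, no finite number suffices uniformly. CUTS attains the rate without knowing $\varepsilon$, and the lower bound holds for all tests.

## 1 Introduction

Model equality testing asks whether a target endpoint and a reference endpoint have the same prompt–response distribution (Gao et al., 2025). SCORE (Anonymous, 2026) ranks one target score among $m$ reference scores at each of $n$ probes, then tests the ranks for uniformity. Let $\Delta_m$ be the $L^2$ distance between the marginal rank CDF and the uniform CDF. Theorems G.3 and G.5 of that paper show that SCORE has level $\alpha$ and is consistent exactly when $\Delta_m>0$. Its Proposition G.6 gives power $1-\gamma$ from $O(\Delta_m^{-2}/(\alpha\gamma))$ probes.

As its authors note, $\Delta_m$ can vanish for unequal endpoints. The score may merge distinct texts, a rank among $m$ values retains only $m$ moments, and deviations at different probes may cancel. For example, let every reference score be a fair bit, and let the target always score $0$ on half of the probes and $1$ on the others. Then $\Delta_m=0$ for every $m$.

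A complete theory should therefore cover many probes with few responses each, detect every alternative, and give an optimal budget in terms of a distance between the endpoints. Table 1 compares the closest results on these three points.

Table 1: Guarantees by coverage of *many probes with few replicates* (Many), *consistency against all unequal score laws* (All), and *matching lower bounds* (Opt.).

| Result | Replicates per probe | Many | All | Opt. |
|---|---|---|---|---|
| CUTS (this paper) | any $k,m\ge2$ | ✓ | ✓ | ✓ |
| SCORE (Anonymous, 2026) | $k=1$, any $m$ | ✓ | ✗ | ✗ |
| Diakonikolas et al. (2015) | one pair of laws, $k=m$ | ✗ | ✓ | ✓ |

This paper makes three contributions.

- **An exact test for every alternative.** CUTS removes the condition $\Delta_m>0$. It also keeps the $\Delta_m^{-2}$ guarantee, with a logarithmic factor in place of $1/(\alpha\gamma)$.
- **The minimax number of probes.** Our upper and lower bounds agree up to universal constants in $k,m,d,\varepsilon$ and $\delta$.
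- **The price of a black-box reference.** With few target replicates, order $d\varepsilon^{-2/3}$ reference scores per probe are necessary and sufficient to match an auditor who knows the reference score laws.

## 2 Related Work

**Auditing LLM APIs.** Gao et al. (2025) use a kernel two-sample test, and Zhu et al. (2026) introduce the rank calibration on which SCORE builds. J. Zhang et al. (2026) bound the power of a permutation test for one prompt and a finite alphabet. Z. Zhang et al. (2026) counter cross-prompt cancellation of fixed features with random signs. Their guarantee requires replicates per prompt proportional to the inverse mean squared feature gap. Bortolato (2026) analyzes the growth of betting tests under a finite reference budget. None of these results gives the minimax trade-off among $n$, $k$ and $m$.

**Closeness testing.** The closest mathematical work is Diakonikolas et al. (2015). For one pair of laws and equal sample sizes, they prove that testing in the distance used here takes $\Theta(d^{4/5}\varepsilon^{-6/5}+d^{1/2}\varepsilon^{-2})$ samples. We borrow three of their ideas: $\ell_2$ tests on sample-defined partitions at several scales, a three-part perturbation that two ranks cannot detect, and a reduction to rank tests. When $k=m\gtrsim\log n$, our upper bound at constant error can also be obtained by placing the probes side by side and applying their tester. That argument covers neither bounded replication nor unequal budgets, and gives no lower bound for our design.

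On finite alphabets, Bhattacharya and Valiant (2015) treat unequal sample sizes, and Canonne et al. (2018) sum unbiased $\ell_2$ estimates over strata, as we do. For $k=m=2$ we use the statistic of Lehmann (1951). The main new steps are Lemmas A.3 and A.6, which bound from both sides what a fixed, unbalanced sample can resolve.

## 3 Problem Formulation

**Models.** Probes are texts, drawn from a law $\xi$ on a countable set. A prespecified map turns a block of responses for probe $x$ into a real score. The score has law $F_x$ under the reference and $G_x$ under the target. These laws may have atoms and may depend arbitrarily on $x$. We use SCORE's sampling assumption, with $k$ target scores in place of one.

**Assumption 3.1 (Independent sampling).** The probes $X_1,\dots,X_n$ are i.i.d. from $\xi$. Given the probes, probe $i$ yields $k$ scores from $G_{X_i}$ and $m$ scores from $F_{X_i}$, all independent. Auxiliary randomness is independent of the data.

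**Distance.** For an integer $d\ge2$, define

$$D_d(F,G):=\sup\frac12\sum_j|F(I_j)-G(I_j)|=\sup\sum_j\big(F(I_j)-G(I_j)\big)_+ ,$$

where the supremum is over partitions of $\mathbb R$ into at most $d$ intervals. This is half the $\mathcal A_d$ distance. It is the Kolmogorov distance when $d=2$, and the total variation distance when both laws live on the same $d$ points.

**Hypotheses.** For $0<\varepsilon\le\tau\le1$, we distinguish

$$H_0:\ F_X=G_X\ \text{a.s.},\qquad H_1(\varepsilon,\tau):\ \mathbb E\min\{D_d(F_X,G_X),\tau\}\ge\varepsilon .$$

The main case is $\tau=1$, where the average distance is at least $\varepsilon$. A smaller $\tau$ forces the discrepancy to be spread over more probes.

**Testing objective.** Let $n^*$ be the least $n$ such that, for every $\xi$, some test has both error probabilities at most $\delta$, uniformly over $H_0$ and $H_1(\varepsilon,\tau)$. The test may use $\xi$, all parameters, the probes and the numerical scores. The problem is symmetric in the endpoints, so we take $k\le m$. Put

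$$\Psi:=\frac\tau\varepsilon+\frac{d}{k^2\varepsilon^4}+\frac{d^4}{k^2m^3\varepsilon^6}. \tag{1}$$

Throughout, $c$ and $C$ are positive universal constants whose values may change.

## 4 Method

CUTS takes as input $2\le k\le m$, a resolution $d$, error levels $\alpha,\gamma\in(0,1)$, and a simulation count $B$ with $\alpha(B+1)\ge1$. It attaches an independent uniform variable to each score to break ties. Let $L$ be the least odd integer with $L\ge8\log(3/(\alpha\gamma))$. The probes are divided into $L$ batches of size $\nu=\lfloor n/L\rfloor$.

### 4.1 Collisions in Reference-Defined Cells

**Scales.** Suppose first that $m\ge3$. Let $\kappa=\max\{1,\lfloor k/4\rfloor\}$, and let $R$ be the largest power of two not exceeding $m-2\kappa$. Then $\kappa\ge k/7$ and $R\ge m/6$. Set

$$\mathcal R=\{R\}\cup\{2^j:d\le2^j<R\},\qquad w_r=(d/r)^{1/8}.$$

Let $\pi_R=1$ and $\pi_r=w_r$ for $r<R$. Since $\sum_{j\ge0}2^{-j/8}<13$, we have $\sum_{r\in\mathcal R}\pi_r\le14$.

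**Statistic.** At probe $i$, call the first $R$ reference scores *cuts*. The first $r$ cuts divide the tie-broken line into $r+1$ *cells of scale $r$*. From the remaining scores, form two disjoint groups, each with $\kappa$ reference and $\kappa$ target scores. In each group, subtract the target's empirical cell frequencies from the reference's. This gives vectors $A_{ir}$ and $A'_{ir}$. For a batch, define

$$T_r=\sum_{i\in\text{batch}}\langle A_{ir},A'_{ir}\rangle,\qquad \sigma_r^2=\frac{\nu}{\kappa^2r\pi_r}. \tag{2}$$

**The smallest design.** If $k=m=2$, set $\kappa=R=\pi_1=1$, $\mathcal R=\{1\}$ and $\sigma_1^2=\nu$. Call a probe *separated* if its two target scores are the two smallest or the two largest of its four scores. Let $T_1$ be the number of separated probes in the batch, minus $\nu/3$.

### 4.2 Exact Calibration

At each probe, form SCORE's randomized rank. That is, count the reference scores below the first target score, add an independent uniform variable, and divide by $m+1$. Let $H_m$ be the marginal CDF of this rank, so that $\Delta_m^2=\int_0^1(H_m(u)-u)^2\,du$. With $\widehat H$ the empirical CDF in a batch, put $\omega^2=\nu\int_0^1(\widehat H(u)-u)^2\,du$. The batch statistic is

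$$W^{\rm batch}=\max\Big\{\frac{\omega^2}{2},\ \max_{r\in\mathcal R}\frac{T_r}{30\sigma_r}\Big\}.$$

Let $W$ be its median over the $L$ batches. Compute independent copies $W_1,\dots,W_B$ from artificial data in which all scores are i.i.d. uniform. CUTS rejects when

$$\widehat p:=\frac{1+\#\{j:W_j\ge W\}}{B+1}\le\alpha .$$

## 5 Main Results

Both theorems are proved in Appendix A, under Assumption 3.1.

**Theorem 5.1 (Validity, consistency and power).** *For all $2\le k\le m$ and $d\ge2$, CUTS has the following properties.*

*(a) Under $H_0$, $\Pr(\widehat p\le\alpha\mid X_{1:n})\le\lfloor\alpha(B+1)\rfloor/(B+1)\le\alpha$.*

*(b) If $\Pr(F_X\ne G_X)>0$, the power tends to one as $n\to\infty$ with all other parameters fixed.*

*(c) For all $0<\varepsilon\le\tau\le1$, the power under $H_1(\varepsilon,\tau)$ is at least $1-\gamma$ whenever*

$$n\ge C\min\{\Psi,\Delta_m^{-2}\}\log\frac3{\alpha\gamma}.$$

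**Theorem 5.2 (Minimax number of probes).** *Let $d\ge2$, $0<\varepsilon\le1/16$, $2\varepsilon\le\tau\le1$ and $0<\delta\le1/8$. If $2\le k\le m$, then*

$$c\,\Psi\log(1/\delta)\le n^*\le C\,\Psi\log(1/\delta).$$

*If $k=1$, then $n^*=\infty$ for every $m$.*

For example, with two target scores and average Kolmogorov distance $\varepsilon$, the optimal number of probes has order $(\varepsilon^{-4}+m^{-3}\varepsilon^{-6})\log(1/\delta)$.

**Corollary 5.3 (Every alternative, with no extra queries).** *Consider a SCORE transcript with $K\ge2$ target completions and $mK$ reference completions per prompt; SCORE uses $K=5$. With a suitable prespecified score, CUTS on this transcript has level $\alpha$ and is consistent against every pair of unequal prompt–response distributions.*

*Proof.* Let a block consist of one completion for each prompt of a probe. Each probe supplies $K$ target blocks and $mK$ reference blocks. The possible blocks form a countable set. Order it by any preferred score, breaking ties lexicographically by the text. Every countable linear order embeds in $\mathbb R$, so this defines an injective score. If the endpoints differ at a prompt of positive probability, then $F_x\ne G_x$ at a probe of positive probability. Apply Theorem 5.1(a) and (b). □

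**Corollary 5.4 (Price of a black-box reference).** *In the setting of Theorem 5.2 with $k\ge2$, an auditor who knows every $F_x$ needs $\Theta\big([\tau/\varepsilon+d/(k^2\varepsilon^4)]\log(1/\delta)\big)$ probes. If $k^2\le d/(\tau\varepsilon^3)$, sampled references achieve this order if and only if $m\gtrsim d\varepsilon^{-2/3}$.*

*Proof.* Such an auditor can simulate any $m$, and the first two lower bounds in Section A.4 use a fixed $F$. The condition on $k$ makes the second term of (1) at least the first. The third term equals the second times $d^3/(m^3\varepsilon^2)$. □

**Corollary 5.5 (One pair of laws).** *Let $k\le m$ and $\varepsilon\le1/16$, and put $k_0=\sqrt d\,\varepsilon^{-2}+d^2m^{-3/2}\varepsilon^{-3}$. Given $k$ draws from $G$ and $m$ from $F$, testing $F=G$ against $D_d(F,G)\ge\varepsilon$ with both errors at most $1/8$ is possible if $k\ge Ck_0$ and impossible if $k\le ck_0$.*

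*Proof.* For sufficiency, split the samples evenly among a large constant number of identical probes. With $\tau=\varepsilon$ and $C$ large, the resulting $\Psi$ is at most $2$, so Theorem 5.1 applies. For necessity, use the second and third constructions of Section A.4 with $n=1$. □

Setting $k=m$ recovers the rate of Diakonikolas et al. (2015).

## 6 Conclusion

Two target scores per probe are necessary and sufficient for uniform power against endpoints at a given average distance. CUTS achieves this with exact validity and with the optimal number of probes for every target and reference budget.

**Limitations and Future Work.** The constants are large and have not been optimized, and we report no experiments. The rate is attained for a resolution $d$ chosen in advance. Optimality refers to designs with the same replication at every probe and to unrestricted score laws, so adaptive allocation or structural assumptions may lower the cost. Like SCORE, we assume memoryless routing. Proposition A.8 shows that the rate fails without that assumption.

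## AI Use Statement

This manuscript, including its proofs, was produced by an AI system.

## References

Anonymous. SCORE: A model equality test for auditing black-box LLM APIs. Manuscript under review, 2026.

B. B. Bhattacharya and G. Valiant. Testing closeness with unequal sized samples. *NeurIPS*, 2015.

E. Bortolato. Betting against the simulator: Monte Carlo e-processes under adaptive actions. arXiv:2611.37583, 2026.

C. Cachin. An information-theoretic model for steganography. *Information Hiding*, 1998.

C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018.

I. Diakonikolas, D. M. Kane, and V. Nikishkin. Optimal algorithms and lower bounds for testing closeness of structured distributions. *FOCS*, 2015.

I. Diakonikolas, D. M. Kane, and V. Nikishkin. Near-optimal closeness testing of discrete histogram distributions. arXiv:1703.01913, 2017.

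I. Gao, P. Liang, and C. Guestrin. Model equality testing: Which model is this API serving? *ICLR*, 2025.

W. Hoeffding. "Optimum" nonparametric tests. *Second Berkeley Symposium*, 1951.

E. L. Lehmann. Consistency and unbiasedness of certain nonparametric tests. *Annals of Mathematical Statistics*, 22, 1951.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54, 2008.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

J. Zhang, Y. Peng, Y. Wang, and S. Wang. One character at a time: Frustratingly simple and cost-efficient black-box model equality testing. arXiv:2612.11470, 2026.

Z. Zhang, Y. Huang, W. Wu, P. Xie, and A. Alanwar. Detection is not protection: What public audits certify after LLM reranking. arXiv:2612.11532, 2026.

X. Zhu et al. Auditing black-box LLM APIs with a rank-based uniformity test. *ICLR*, 2026.

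## A Theoretical Analysis of CUTS

Fix a probe $x$. Map a score $S$ with tie-breaker $Z$ to $V=F_x((-\infty,S))+ZF_x(\{S\})$. This map is nondecreasing in the tie-broken order and makes reference scores uniform on $[0,1]$. It therefore almost surely preserves every comparison that involves a reference score. We work in these coordinates and define

$$\Phi(t)=\Phi_x(t):=t-\Pr(V^{\rm tgt}\le t),\qquad 0\le t\le1 .$$

The function $\Phi$ is right-continuous and satisfies

$$\Phi(v)-\Phi(u)\le v-u\qquad(u<v). \tag{3}$$

Let $p_{ir}$ and $q_{ir}$ be the reference and target probability vectors of the cells of scale $r$ at probe $i$. The *discrepancy* of a cell is the absolute value of its entry in $p_{ir}-q_{ir}$. It equals $|\Phi(v)-\Phi(u)|$ for a cell $(u,v]$, and $|\Phi(v)|$ for the leftmost cell $[0,v]$. For a batch, set

$$M_r=\sum_i\|p_{ir}-q_{ir}\|_2^2 .$$

The entries of $p_{ir}$ are uniform spacings, so $\mathbb E\|p_{ir}\|_2^2=2/(r+2)$.

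### A.1 Validity and Moments

*Proof of Theorem 5.1(a).* Under $H_0$ and given the probes, the tie-broken orderings at the $n$ probes are independent uniform permutations. The statistic $W$ depends only on these orderings and on independent uniform variables. Hence $W,W_1,\dots,W_B$ are conditionally i.i.d. At most $\lfloor\alpha(B+1)\rfloor$ of these $B+1$ values would give $\widehat p\le\alpha$ if treated as the observed one. Exchangeability gives the bound. □

**Lemma A.1 (Moments).** *If $m\ge3$, then conditionally on the probes and cuts, $T_r$ has mean $M_r$ and variance at most $v_r+2M_r\sqrt{v_r}$, where $v_r=\kappa^{-2}\sum_i\|p_{ir}+q_{ir}\|_2^2$. If $k=m=2$, then $\mathbb ET_1=\mathbb EM_1$ and $\operatorname{Var}T_1\le\nu/4$. In both cases, under $H_0$,*

$$\Pr(W^{\rm batch}\ge t)\le\frac1{4t}\qquad(t\ge1). \tag{4}$$

*Proof.* Let $m\ge3$ and drop the indices. Conditionally, $A$ and $A'$ are i.i.d. with mean $p-q$ and covariance $0\preceq\Sigma\preceq\operatorname{diag}(p+q)/\kappa$. Thus $\|\Sigma\|_F\le\|p+q\|_2/\kappa\le\sqrt{v_r}$. The product $\langle A,A'\rangle$ has mean $\|p-q\|_2^2$ and variance $\|\Sigma\|_F^2+2(p-q)^\top\Sigma(p-q)$. Summing over the conditionally independent probes proves the first claim.

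Let $k=m=2$ and $H(t)=t-\Phi(t)$. A probe is separated with probability

$$\int_0^1\big[2(1-t)H(t)^2+2t(1-H(t))^2\big]dt=\frac13+2\int_0^1\Phi(t)^2dt,$$

which is Lehmann's identity. A single uniform cut $U$ gives $\|p-q\|_2^2=2\Phi(U)^2$, so $\mathbb ET_1=\mathbb EM_1$. The variance bound holds for any sum of $\nu$ independent indicators.

Under $H_0$, both cases give $\mathbb ET_r^2\le8\nu/(\kappa^2r)=8\pi_r\sigma_r^2$. The randomized ranks are i.i.d. uniform, so $\mathbb E\omega^2=1/6$. Markov's inequality bounds the left side of (4) by $1/(12t)+112/(900t^2)\le1/(4t)$. □

### A.2 What a Finite Reference Sample Resolves

Put $b=\varepsilon/(5d)$ and $a_x=\min\{D_d(F_x,G_x),\tau\}$. A *piece* is an interval $J=(u,v)\subset[0,1]$ with $|J|\le1/d$ and $\Phi(v)-\Phi(u)=b$.

**Lemma A.2 (Equal pieces).** *Probe $x$ has $N_x=\lceil(a_x/b-3d)_+\rceil$ disjoint pieces. Moreover $N_x\le\tau/b$, and $\mathbb EN_X\ge2d$ under $H_1(\varepsilon,\tau)$.*

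*Proof.* Choose a partition into at most $d$ intervals with $\sum_I(F_x(I)-G_x(I))_+\ge a_x-db$. Take one of its intervals $I$ with $\beta:=F_x(I)-G_x(I)>0$. Let $u$ be the $F_x$-mass to the left of $I$, and let $v=u+F_x(I)$. Since $V\in(u,v)$ implies $S\in I$,

$$\Phi(v-)-\Phi(u)\ge\beta. \tag{5}$$

For integers $j\ge0$ with $jb<\beta$, let $t_j=\inf\{t\ge u:\Phi(t)\ge\Phi(u)+jb\}$. By (5), $t_j<v$. Right-continuity and (3) give $\Phi(t_j)=\Phi(u)+jb$. So $(u,v)$ contains at least $\beta/b-1$ disjoint intervals with increment $b$.

Different intervals $I$ give disjoint ranges $(u,v)$, so we obtain at least $a_x/b-2d$ intervals in total. Fewer than $d$ of them are longer than $1/d$, which proves the first claim. The others follow from $a_x\le\tau$ and $\mathbb Ea_X/b\ge5d$. □

Fix such a family for each $x$. The next lemma shows that every piece is visible at some scale. Its probabilities refer only to the cuts.

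**Lemma A.3 (Wide and narrow pieces).** *Each piece $J$ can be assigned one of two types.*

- ***Wide.*** *For some $r\in\mathcal R$ with $d\le r\le8/b$, with probability at least $1/256$ a cell of scale $r$ lies in $J$ and has discrepancy at least $bw_r/52$.*
- ***Narrow.*** *We have $R\le4/b$, and there is a set $E_J\subset J$ of measure $b/8$ with the following property. With probability at least $Rb/64$, a cell of scale $R$ has its right endpoint in $E_J$ and has discrepancy at least $b/16$.*

*Proof.* We use $1-y\ge4^{-y}$ for $0\le y\le1/2$. Write $J=(u,v)$, and let $z_0$ be a median of $\Phi$ on $J$ under Lebesgue measure. Either $z_0-\Phi(u)\ge b/2$ or $\Phi(v)-z_0\ge b/2$. We treat the first case. The second is identical, with intervals shrinking to $v$ and differences reversed.

Let $J_j=(u,u+2^{-j}|J|)$, and let $z_j$ be a median of $\Phi$ on $J_j$. Let $j_*$ be the least $j\ge0$ with $|J_j|<\max\{1/R,b/4\}$.

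*Case 1: $z_{j_*}-\Phi(u)<b/4$.* Then $\sum_{j<j_*}(z_j-z_{j+1})>b/4$, so some $j<j_*$ has $z_j-z_{j+1}\ge2^{-j/8}b/52$. Put $y=|J_j|$, and let $r$ be the power of two with $1\le ry<2$. From $\max\{1/R,b/4\}\le y\le2^{-j}/d$ we get $2^jd\le r\le\min\{R,8/b\}$. Hence $r\in\mathcal R$ and $w_r\le2^{-j/8}$.

The sets $\{t\in J_j:\Phi(t)\ge z_j\}$ and $\{t\in J_{j+1}:\Phi(t)\le z_{j+1}\}$ are disjoint, with measures at least $y/2$ and $y/4$. Suppose exactly two of the first $r$ cuts fall in $J_j$, one in each set. They then bound a cell with the required discrepancy. This event has probability at least

$$r(r-1)\frac{y^2}{8}(1-y)^{r-2}\ge\frac{(ry)^2}{16}\,4^{-ry}\ge\frac1{256}.$$

So $J$ is wide.

*Case 2: $z_{j_*}-\Phi(u)\ge b/4$.* Some $v'\in J_{j_*}$ has $\Phi(v')-\Phi(u)\ge b/4$. By (3) and the definition of $j_*$, the interval $J'=(u,v')$ satisfies $b/4\le|J'|<1/R$. Let $E_J$ be the union of its two end segments of length $b/16$. By (3), $\Phi\le\Phi(u)+b/16$ on the left segment, and $\Phi\ge\Phi(u)+3b/16$ on the right one. Hence, for every real $z$, we have $|\Phi-z|\ge b/16$ throughout one of the segments.

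Single out one of the $R$ cuts. The others all avoid $J'$ with probability $(1-|J'|)^{R-1}\ge1/4$. Given their positions, let $z$ be the value of $\Phi$ at the nearest one to the left of $J'$, or $0$ if there is none. With probability $b/16$, the chosen cut falls in a segment selected as above for this $z$. The cell ending at it then has discrepancy at least $b/16$. These $R$ events are disjoint, so $J$ is narrow. □

**Lemma A.4 (Signal in a batch).** *Let $m\ge3$, $\Lambda\ge1$ and $\nu\ge C\Lambda^2\Psi$. Under $H_1(\varepsilon,\tau)$, with probability at least $0.95$, some $r\in\mathcal R$ satisfies*

$$M_r\ge\Lambda\sigma_r\qquad\text{and}\qquad\kappa^2M_r\ge\Lambda^2. \tag{6}$$

*Proof.* Say that a piece is *hit* if its event in Lemma A.3 occurs. At a given scale, distinct hit pieces of one type give distinct cells. By Lemma A.2, one of the two types has expected count at least $d$ per probe. Let $Y_i$ count the hit pieces of that type at probe $i$. The $Y_i$ are i.i.d.

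If the type is wide, then $\mathbb EY\ge d/256$ and $Y\le\tau/b$. Therefore $\mathbb EY^2/(\mathbb EY)^2\le1280\,\tau/\varepsilon$.

If the type is narrow, then $\mathbb EY\ge Rdb/64=R\varepsilon/320$. Given $X$, the count $Y$ is at most the number of cuts in $\bigcup_JE_J$. This number is binomial, and its mean is at most both $8\,\mathbb E[Y\mid X]$ and $R\tau$. Thus $\mathbb EY^2\le8(1+R\tau)\mathbb EY$, and

$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le C\Big(\frac1{R\varepsilon}+\frac\tau\varepsilon\Big)\le C\Psi .$$

The last step uses $1/(R\varepsilon)\le6/(k\varepsilon)\le3+3/(k\varepsilon)^2$.

For either type, Chebyshev's inequality gives $\sum_iY_i\ge\nu\,\mathbb EY/2$ with probability at least $0.95$. On this event, we claim that there are $r\in\mathcal R$ and $s>0$ with

$$M_r\ge\nu s,\qquad rs\le1,\qquad\kappa^2r\pi_rs^2\ge c/\Psi. \tag{7}$$

For the wide type, the weights $w_r$ with $r\ge d$ sum to less than $13$. So some scale $d\le r\le40d/\varepsilon$ receives at least $c\nu dw_r$ hits, each adding at least $(bw_r/52)^2$ to $M_r$. Take $s=c_0w_r^3\varepsilon^2/d$ with a small constant $c_0$. Then $rs\le40c_0\varepsilon\le1$, and

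$$r\pi_rs^2\ge c_0^2\,rw_r^7\,\varepsilon^4/d^2\ge c_0^2\,\varepsilon^4/d .$$

For the narrow type, there are at least $c\nu R\varepsilon$ hits, each adding at least $(b/16)^2$ to $M_R$. Take $r=R\le20d/\varepsilon$ and $s=c_0R\varepsilon^3/d^2$. Then $rs\le400c_0\varepsilon\le1$ and $r\pi_rs^2=c_0^2R^3\varepsilon^6/d^4$.

Since $\kappa\ge k/7$ and $R\ge m/6$, (7) holds in both cases. It implies that both $M_r^2/\sigma_r^2$ and $\kappa^2M_r$ are at least $\nu\kappa^2r\pi_rs^2\ge c\nu/\Psi\ge\Lambda^2$. □

### A.3 Power Against All Alternatives

*Proof of Theorem 5.1(b).* If $F_x\ne G_x$, some half-line $I$ has $F_x(I)>G_x(I)$. By (5) and right-continuity, $\Phi_x$ is nonzero on a set of positive measure. Its value at the first cut is a partial sum of the entries of $p_{iR}-q_{iR}$. Hence $\mathbb E\|p_{iR}-q_{iR}\|_2^2>0$.

By Lemma A.1 and the law of large numbers, $T_R/\nu$ converges to this positive number. Since $\sigma_R=O(\sqrt\nu)$, we get $W\to\infty$ in probability. By (4), the simulated statistics are bounded in probability. So $\widehat p=1/(B+1)\le\alpha$ with probability tending to one. □

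*Proof of Theorem 5.1(c).* We first show that $\Pr(W^{\rm batch}\ge1)\ge3/4$ in each of three cases.

*Case 1: $\nu\ge C\Psi$ and $m\ge3$.* Take $\Lambda=2\cdot10^4$. By Markov's inequality and $\sum_r\pi_r\le14$, with probability at least $0.95$,

$$\sum_i\|p_{ir}\|_2^2\le\frac{560\,\nu}{r\pi_r}\qquad\text{for all }r\in\mathcal R .$$

Condition on probes and cuts for which this holds and some $r$ satisfies (6). Since $\|p+q\|_2^2\le8\|p\|_2^2+2\|p-q\|_2^2$,

$$v_r\le4480\,\sigma_r^2+2M_r/\kappa^2\le(67M_r/\Lambda)^2 .$$

By Lemma A.1 and Chebyshev's inequality, $T_r<M_r/2$ has conditional probability at most $4(67^2/\Lambda^2+134/\Lambda)<0.05$. Otherwise $T_r\ge\Lambda\sigma_r/2\ge30\sigma_r$. The three failure probabilities total at most $0.15$.

*Case 2: $\nu\ge C\Psi$ and $k=m=2$.* Here $\mathcal R=\{1\}$ and $d\ge2$, so all pieces are narrow. Lemmas A.1–A.3 give

$$\mathbb ET_1\ge\nu\cdot2d\cdot\frac b{64}\Big(\frac b{16}\Big)^2=\frac{c\nu\varepsilon^3}{d^2}\ge31\sqrt\nu .$$

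As $\operatorname{Var}T_1\le\nu/4$, we have $T_1\ge30\sigma_1$ with probability at least $3/4$.

*Case 3: $\nu\ge6\Delta_m^{-2}$.* Since $\mathbb E\|\widehat H-H_m\|_2^2\le1/(4\nu)$, we have $\|\widehat H-H_m\|_2\le\nu^{-1/2}$ with probability at least $3/4$. Then $\omega\ge\sqrt6-1>\sqrt2$.

The hypothesis on $n$ puts us in one of these cases. Hoeffding's inequality for the $L$ independent batches gives $\Pr(W<1)\le e^{-L/8}$. With (4), it also gives $\Pr(W_j\ge1)\le e^{-L/8}$. If $W\ge1$ and the test does not reject, then at least $\lfloor\alpha(B+1)\rfloor\ge\alpha B/2$ of the $W_j$ are at least $1$. By Markov's inequality, the type II error is at most $(1+2/\alpha)e^{-L/8}\le\gamma$. □

Taking $\alpha=\gamma=\delta$ proves the upper bound in Theorem 5.2.

### A.4 Lower Bounds for All Tests

We use the Bretagnolle–Huber inequality $1-\mathrm{TV}(P,Q)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ and the bound $\mathrm{KL}\le\log(1+\chi^2)$ (Tsybakov, 2009, Section 2.4). For $\delta\le1/8$, the first gives

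$$\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\ge1-2\delta\quad\Longrightarrow\quad n\,\mathrm{KL}(P\|Q)\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta. \tag{8}$$

**Lemma A.5 (Reduction to one probe).** *Let $\Pi_0$ be a prior on pairs with $F=G$, and let $\Pi_1$ be a prior on pairs with $D_d(F,G)\ge\varepsilon$. Let $P_j$ be the law of one probe's $k+m$ scores under $\Pi_j$. If $n$ probes suffice for every $\xi$, then $\mathrm{TV}(P_1^{\otimes n},P_0^{\otimes n})\ge1-2\delta$.*

*Proof.* Let $\xi$ be uniform on $\Gamma$ points, and draw the pair at each point independently from $\Pi_j$. Every realization satisfies the corresponding hypothesis. The $n$ probes are distinct with probability at least $1-n^2/\Gamma$. Given distinct probes, the scores have law $P_j^{\otimes n}$. Thus $1-2\delta\le\mathrm{TV}(P_1^{\otimes n},P_0^{\otimes n})+n^2/\Gamma$. Let $\Gamma\to\infty$. □

The third term of (1) needs two more lemmas. On the circle $\mathbb R/\mathbb Z$, fix $\ell$ disjoint arcs of length $h$, with total length $\eta=\ell h\le1$. Let $g$ equal $+1$ on the middle half of each arc, $-1$ on its two outer quarters, and $0$ off the arcs.

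**Lemma A.6 (Information in the ranks).** *Draw $\theta$ uniformly from the circle. Then draw $a$ target points with density $1+g(\cdot-\theta)$ and $N-a$ uniform reference points on $[0,1)$. Let $S\subset\{1,\dots,N\}$ be the set of target ranks. The divergence of its law from the uniform law on $a$-subsets satisfies*

$$\chi^2\le4\,a(a-1)\,N^3\,\eta^6\ell^{-4}e^{2\eta N}.$$

*Proof.* Let $U_{(1)}<\dots<U_{(N)}$ be uniform order statistics, and let $U_{(0)}=0$. Put $V_i=U_{(i)}-\theta$ on the circle, for $i\in\mathbb Z_{N+1}$. Under the null, ranks and order statistics are independent. So, as in Hoeffding (1951), the likelihood ratio is

$$\mathcal L(S)=\mathbb E\prod_{i\in S}(1+g(V_i))=\sum_{T\subset S}\psi(T),\qquad\psi(T):=\mathbb E\prod_{i\in T}g(V_i).$$

The point $V_0$ is uniform and independent of the $N+1$ exchangeable spacings. Hence $\psi$ is invariant under cyclic shifts of $T$. It vanishes on singletons, which settles $a\le1$. Let $a\ge2$. Each nonempty set $T'$ can be written as $T+u$ with $0\in T$ in exactly $|T'|$ ways, so

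$$\mathcal L(S)=1+\sum_{T\ni0,\ |T|\ge2}\frac{\psi(T)}{|T|}\,Z_T,\qquad Z_T=\sum_{u\in\mathbb Z_{N+1}}\mathbf 1\{T+u\subset S\}.$$

*Variance of $Z_T$.* Let $S$ be a uniform $a$-subset, and put $\zeta=a(a-1)/(N(N-1))$. Each indicator has mean at most $\zeta$. Indicators of disjoint sets have nonpositive covariance, because $S$ is sampled without replacement. For each $u$, at most $|T|^2$ values of $u'$ make $T+u'$ meet $T+u$. Therefore $\operatorname{Var}Z_T\le(N+1)|T|^2\zeta$. Minkowski's inequality gives

$$\sqrt{\chi^2}=\sqrt{\operatorname{Var}\mathcal L}\le\sqrt{(N+1)\zeta}\ \sum_{T\ni0}|\psi(T)|. \tag{9}$$

*Cancellation in $\psi$.* Given $V_0$, the points $V_1,\dots,V_N$ are i.i.d. uniform points listed in circular order from $V_0$. Let $E$ be the event that $V_0$ lies in an arc that contains at least two of them. We claim that, for $T\ni0$, the complement of $E$ contributes nothing to $\psi(T)$.

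Off the arcs, $g(V_0)=0$. Otherwise, condition on the arc containing $V_0$ and on all points outside it. If $V_0$ is alone in the arc, the other factors are fixed and $g(V_0)$ has mean zero. If the arc holds exactly one other point $V'$, condition also on the order of $V_0$ and $V'$ within it. This fixes all indices, and the remaining random factor is $g(V_0)$ or $g(V_0)g(V')$. Reflecting the arc preserves $g$ and reverses the order. Each factor therefore has the same mean under both orders, and that mean is zero. This proves the claim.

A union bound over the two additional points now gives

$$\sum_{T\ni0}|\psi(T)|\le\mathbb E\Big[\mathbf 1_E\prod_{i=1}^N(1+|g(V_i)|)\Big]\le\eta\binom N2(2h)^2(1+\eta)^{N-2}.$$

Insert this in (9), and use $(N+1)N(N-1)\le N^3$ and $h=\eta/\ell$. □

The next lemma removes all information other than ranks. It replaces the Ramsey argument of Diakonikolas et al. (2015). Random increasing maps of this kind appear in Diakonikolas et al. (2017), and we include a proof only for completeness.

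**Lemma A.7 (Hiding numerical values).** *Let $\Gamma\ge N\ge0$ be integers and let $\zeta>0$. There is a finitely supported random strictly increasing map $\varphi:\{1,\dots,\Gamma\}\to\mathbb N$ such that, for all $u_1<\dots<u_N$, the law of $(\varphi(u_1),\dots,\varphi(u_N))$ is within total variation $\zeta$ of one fixed law.*

*Proof.* We induct on $N$, the case $N=0$ being trivial. Let $\varphi'$ work for $N-1$ and $\zeta/2$. Given $\varphi'$, draw independently $E_0$ uniform on $\{1,\dots,Q_0\}$ and $E_j$ uniform on $\{1,\dots,Q^{\varphi'(j)}\}$ for $1\le j\le\Gamma$. Set $\varphi(u)=\sum_{j=0}^uE_j$.

Condition on $\varphi'$ and on all $E_j$ with $j\notin\{0,u_2,\dots,u_N\}$. The vector formed by $\varphi(u_1)$ and the differences $\varphi(u_i)-\varphi(u_{i-1})$ is then a translate of $(E_0,E_{u_2},\dots,E_{u_N})$. For $i\ge2$, coordinate $i$ is shifted by at most $Q^{\varphi'(u_i)}/(Q-1)$. The first coordinate is shifted by at most a number $Q_1$ that does not depend on $Q_0$. Removing the shifts costs at most $N/(Q-1)+Q_1/Q_0$ in total variation. Choosing $Q$ and then $Q_0$ large makes this at most $\zeta/2$.

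The law of $(E_0,E_{u_2},\dots,E_{u_N})$ is a fixed Markov kernel applied to $(\varphi'(u_2),\dots,\varphi'(u_N))$. By induction, it is within $\zeta/2$ of a fixed law. □

*Proof of the lower bounds in Theorem 5.2.* It suffices to treat the three terms of $\Psi$ separately.

*First term.* Let all reference scores be $0$. Under the alternative, let the target score be $1$ at one probe of probability $\varepsilon/\tau\le1/2$, and $0$ elsewhere. The hypotheses produce the same data unless that probe is drawn. Hence $2\delta\ge(1-\varepsilon/\tau)^n\ge4^{-n\varepsilon/\tau}$, and $n\ge c(\tau/\varepsilon)\log(1/\delta)$.

*Second term, and $k=1$.* We use the prior of Paninski (2008). Let $d'=\lfloor d/2\rfloor$, and let $F$ be uniform on $\{1,\dots,2d'\}$. For independent fair signs $\sigma_j$, let $G$ give mass $(1+2\varepsilon\sigma_j)/(2d')$ to $2j-1$ and mass $(1-2\varepsilon\sigma_j)/(2d')$ to $2j$. Then $D_d(F,G)=\varepsilon$. Compare this prior with the null pair $(F,F)$.

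If $k=1$, then $P_1=P_0$, so $n^*=\infty$ by Lemma A.5. In general, with an independent copy $\sigma'$,

$$1+\chi^2(P_1\|P_0)=\mathbb E\Big(1+\frac{4\varepsilon^2}{d'}\sum_j\sigma_j\sigma_j'\Big)^k\le\cosh^{d'}\!\Big(\frac{4k\varepsilon^2}{d'}\Big)\le e^{8k^2\varepsilon^4/d'} .$$

Lemma A.5 and (8) give $n\ge c\,d\,k^{-2}\varepsilon^{-4}\log(1/\delta)$.

*Third term.* If $m\varepsilon>d$, this term is smaller than the second. So assume $m\varepsilon\le d$, and set

$$d_0=\max\{1,\lfloor(d-1)/2\rfloor\},\quad s=\min\{d_0,m\},\quad\ell=\lfloor d_0/s\rfloor,\quad\eta=16\varepsilon,\quad\lambda=m/s .$$

Then $d_0\ge d/4$, $d/8\le s\ell\le d_0$, $\lambda\ge1$ and $\lambda\eta\le64$. Let $F$ be uniform on $[0,s)$. Let $G$ have density $(1+g(t-\theta_j))/s$ on $[j-1,j)$, where $\theta_1,\dots,\theta_s$ are independent and uniform.

The middle half of each of the $s\ell$ shifted arcs contains an interval of length $h/4$, even if it wraps around. The union $A$ of these intervals has $G(A)-F(A)=\eta/4=4\varepsilon$. For any two laws and any union $A$ of at most $d_0$ intervals,

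$$D_d(F,G)\ge\tfrac12|F(A)-G(A)|. \tag{10}$$

For $d\ge3$ this holds because $2d_0+1\le d$. For $d=2$ it holds because an interval is a difference of two half-lines.

Let $P_1'$ be the law of the target/reference labels of the sorted $k+m$ scores, and let $P_0'$ be that law when $G=F$. Reveal in addition the numbers of target and reference points in each unit interval. These counts have the same law under both hypotheses. Given the counts, the label sequences of different unit intervals are independent. Let $a$ and $N$ be the target count and total count in one unit interval. The chain rule and Lemma A.6 give

$$\mathrm{KL}(P_1'\|P_0')\le\frac{4s\eta^6}{\ell^4}\,\mathbb E\big[a(a-1)N^3e^{2\eta N}\big]=\frac{4k(k-1)\eta^6}{s\ell^4}\,\mathbb E\big[(N'+2)^3e^{2\eta(N'+2)}\big],$$

where $N'\sim\mathrm{Binomial}(k+m-2,1/s)$. Since $e^{2\eta}-1\le7\eta$, we have $\mathbb Ee^{2\eta N'}\le e^{14\lambda\eta}\le C$. Tilting by $e^{2\eta N'}$ gives a binomial law with mean at most $2e^2\lambda$. The last expectation is therefore at most $C\lambda^3$, and

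$$\mathrm{KL}(P_1'\|P_0')\le\frac{Ck^2m^3\eta^6}{(s\ell)^4}\le\frac{Ck^2m^3\varepsilon^6}{d^4}. \tag{11}$$

It remains to pass from labels to scores. Replace each score $t$ by $\varphi(\lfloor\Gamma t\rfloor+1)$. Here $\varphi$ is an independent map from Lemma A.7, for $s\Gamma$ points and $N=k+m$, and the same map is used for both endpoints. This defines priors $\Pi_0$ and $\Pi_1$. Shrinking $A$ to the grid changes $G(A)-F(A)$ by at most $2d_0/\Gamma$. So for large $\Gamma$, (10) shows that every pair under $\Pi_1$ has $D_d\ge\varepsilon$.

The rounded scores are distinct except with probability at most $(k+m)^2/\Gamma$. Given distinct rounded scores, their sorted images are within $\zeta$ of a fixed law. The order of arrival within each sample is uniform. Thus $P_j$ is within $\zeta+(k+m)^2/\Gamma$ of the image of $P_j'$ under a Markov kernel that does not depend on $j$.

Apply Lemma A.5, then let $\zeta\to0$ and $\Gamma\to\infty$. This gives $\mathrm{TV}\big((P_1')^{\otimes n},(P_0')^{\otimes n}\big)\ge1-2\delta$. By (8) and (11), $n\ge c\,d^4k^{-2}m^{-3}\varepsilon^{-6}\log(1/\delta)$. □

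### A.5 History-Dependent Substitution

A provider with memory can make its transcript match the reference law, in the spirit of perfectly secure steganography (Cachin, 1998). No test can then attain the rate (1) for small $k$.

**Proposition A.8 (Memoryless routing is necessary).** *Let $\varepsilon\le1/2$. Suppose the provider has a substitute $Q_x$ with $D_2(F_x,Q_x)=\varepsilon$ at each probe. It draws each target score from $Q_x$ with a probability in $[1/2,1]$ that may depend on its earlier scores for that probe, and otherwise from $F_x$. Achieving both errors at most $1/8$ for every $\xi$ and every such provider requires $n\ge\frac38\exp\{1/(72k\varepsilon^2)\}$. It is impossible if $k\le1/(6\varepsilon)$.*

*Proof.* Let $F$ be uniform on $\{\pm1\}$. For a fair hidden sign $\sigma$, let $Q_\sigma(y)=(1+2\varepsilon\sigma y)/2$. Let $z$ be the posterior probability of $\sigma=+1$ given the earlier scores, and put $z_0=\min\{z,1-z\}$. While $z\in[1/3,2/3]$, the provider substitutes with probability $z_0/z$ if $\sigma=+1$, and $z_0/(1-z)$ otherwise. Both values lie in $[1/2,1]$. Once $z$ leaves this interval, it always substitutes.

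Before that exit, the next score $y$ has probability

$$\tfrac12(z+2\varepsilon z_0y)+\tfrac12(1-z-2\varepsilon z_0y)=\tfrac12,$$

and $z$ moves to $z+2\varepsilon z_0y$. So the scores follow the null law until the exit, and $z$ is a martingale that starts at $1/2$ and has steps of size at most $\varepsilon$. No exit occurs if $k\varepsilon\le1/6$. In general, the maximal Azuma inequality bounds the exit probability, and hence the one-probe total variation, by $2\exp\{-1/(72k\varepsilon^2)\}$. The proof of Lemma A.5 applies unchanged, so $n$ times this total variation must be at least $3/4$. □
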